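# The Settling Time of a Distributed Algorithm for Computing a Common Fixed Point Is Doubly Exponential in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known distributed algorithm drives $m$ agents to a common fixed point of paracontractions $M_i:\mathbb R^n\to\mathbb R^n$ over any sequence of strongly connected neighbor graphs. This paper asks how late the agents can still be found in disagreement when the maps are averaged. For affine maps, $m\ge3$ and $n\ge2$, it is shown that the worst-case disagreement at time $t$ is $t^{-1/2^{n-1}}$, up to factors independent of $n$ and $t$. For nonlinear maps it is at most of order $t^{-1/2^{Kn}}$, with $K$ an absolute constant. Thus, although the number of times at which the disagreement exceeds a given tolerance is bounded independently of $n$, the last such time can be doubly exponential in $n$. The effect is absent on a fixed graph, and also for projectors, gradient maps and proximal maps.

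## 1. Introduction

The subject of this paper is the time needed by $m>1$ agents to reach lasting agreement on a solution of the equations $M_i(y)=y$, $i\in\mathbf m=\{1,\dots,m\}$. The map $M_i:\mathbb R^n\to\mathbb R^n$ is private to agent $i$. At time $t$ that agent holds an estimate $x_i(t)$ and hears the estimates of a set $\mathcal N_i(t)$ of $m_i(t)$ neighbors, itself included. The neighbor graph $\mathbb N(t)$ has an arc from $j$ to $i$ when $j\in\mathcal N_i(t)$. The update rule of Fullmer, Wang and Morse (2016) is

$$x_i(t+1)=M_i(z_i(t)),\qquad z_i(t)=\frac1{m_i(t)}\sum_{j\in\mathcal N_i(t)}x_j(t),\qquad t\ge0.\tag{1}$$

Throughout, $\|\cdot\|$ is the 2-norm and a prime denotes transpose. A continuous map $M$ is a *paracontraction* if $\|M(x)-y\|<\|x-y\|$ whenever $y$ is a fixed point and $x$ is not (Elsner et al., 1992). The 2-norm case of the convergence theorem for (1) reads as follows.

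**Theorem 1** (Fullmer, Wang and Morse, 2016). *If the $M_i$ are paracontractions with a common fixed point and every $\mathbb N(t)$ is strongly connected, then the $x_i(t)$ have a common limit, which is fixed by every $M_i$.*

Weaker connectivity hypotheses are treated in Fullmer and Morse (2018) and Proskurnikov et al. (2020).

No rate can hold for all paracontractions, as the maps $x\mapsto-(1-\epsilon)x$ show. The usual remedy is to fix $\alpha\in(0,1)$ and require each map to be *$\alpha$-averaged*, meaning that $M=(1-\alpha)I+\alpha U$ with $U$ nonexpansive. Averaged maps are paracontractions. They include the following (Bauschke and Combettes, 2017).

1. Projectors onto closed convex sets and proximal maps of closed proper convex functions, with $\alpha=1/2$.
2. Gradient maps $I-s\nabla f$, where $f$ is convex, $\nabla f$ is $\lambda$-Lipschitz and $0<s\lambda\le2\alpha$.
3. Resolvents $(I+A)^{-1}$ of maximal monotone operators, with $\alpha=1/2$. Skew-symmetric matrices $A$ arise in this way from bilinear saddle point problems.

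In the first two cases $I-M$ is the gradient of a convex function, and we say that $M$ is of *gradient type*.

When a single averaged map with a fixed point is iterated, its residual is nonincreasing and is $O(t^{-1/2})$, uniformly in the dimension (Cominetti et al., 2014). Less is known about (1). Convergence is exponential for linear equations (Mou et al., 2015) and for projectors onto regularly intersecting sets (Nedić and Liu, 2014), at rates which depend on the conditioning of the problem. Without regularity assumptions, Li and Feng (2019) obtain the residual bound $O(t^{-1/2})$ along a subsequence. In their Remark 1 they leave open whether it holds along the whole sequence.

We will see that it does not, and that the correct exponent is governed by the dimension $n$, which plays no role in Theorem 1. Dimension is known to affect the last iterate of the subgradient method (Beretta et al., 2026), but there the loss is at most logarithmic in $t$. Exponents of the form $2^{-k}$ are familiar from error bounds for linear matrix inequalities (Sturm, 2000). Those bounds relate a residual to the distance from a solution, whereas here the residual itself decays slowly.

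## 2. The Problem

Fix $m>1$ and $\alpha\in(0,1)$. By a *run in $\mathbb R^n$* is meant a solution of (1) for which all $M_i$ are $\alpha$-averaged, all $\mathbb N(t)$ are strongly connected, and some common fixed point $y^*$ satisfies $\|x_i(0)-y^*\|\le1$ for all $i$. Define the *disagreement*, *residual* and *error* of a run by

$$d(t)=\max_{i,j}\|x_i(t)-x_j(t)\|,\qquad r(t)=\max_i\|x_i(t)-M_i(x_i(t))\|,\qquad e(t)=d(t)+r(t).$$

The *settling time* $T_n(\epsilon)$ is the least $T$ such that $e(t)\le\epsilon$ for all $t\ge T$ in every run in $\mathbb R^n$. The problem is to decide whether $T_n(\epsilon)$ is finite and, if so, how it depends on $n$.

In what follows, $c$ and $C$ denote positive constants which **depend only on $m$ and $\alpha$** and may change from line to line. Here is the main result.

**Theorem 2.**

1. *There is an absolute constant $K$ such that every run in $\mathbb R^n$ satisfies $e(t)\le Ct^{-1/2^{Kn}}$ for $t\ge1$.*
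2. *If the $M_i$ are affine, then $e(t)\le Ct^{-1/2^{n-1}}$ for $t\ge1$.*
3. *Let $m\ge3$, $n\ge2$ and $T\ge1$. There is a run in $\mathbb R^n$ with linear maps and equal initial states such that*
$$e(0)\le CT^{-1/2}\qquad\text{and}\qquad \min\{d(T),r(T)\}\ge cT^{-1/2^{n-1}}.$$
*Each of its graphs is complete or is an undirected star, and the graph changes at most $n-1$ times.*

Hence, for $m\ge3$, $n\ge2$ and $\epsilon<c$,

$$(c/\epsilon)^{2^{n-1}}\le T_n(\epsilon)\le(C/\epsilon)^{2^{Kn}}.$$

By contrast, (7) below shows that $e(t)>\epsilon$ for at most $C/\epsilon^2$ values of $t$. The settling time is large because an error which has almost disappeared can return.

The run in Assertion 3 depends on $T$. With nonlinear maps, one run can be nearly as slow infinitely often.

**Theorem 3.** *Let $\alpha=1/2$, $m\ge3$ and $n\ge2$, and let $\epsilon(t)$ be a positive sequence tending to zero. There is a run in $\mathbb R^n$ for which*
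$$\min\{d(t),r(t)\}\ge\epsilon(t)\,t^{-1/2^{n-1}}$$
*for infinitely many $t$.*

Taking $n=3$ and $\epsilon(t)=1/\log(t+2)$ answers the question of Li and Feng in the negative. The last theorem shows that the dependence of the exponent on $n$ requires both a changing graph and maps which are not of gradient type.

**Theorem 4.** *Consider a run in any dimension, and let $t\ge1$.*

1. *If the neighbor graph is constant, then $e(t)\le Ct^{-1/4}$.*
2. *If all $M_i$ are of gradient type, then $e(t)\le Ct^{-c}$.*

For $m=2$ there is only one strongly connected neighbor graph, so the hypothesis $m\ge3$ above cannot be dropped.

## 3. Analysis

We translate coordinates so that $y^*=0$. Then $\|x_i(t)\|\le1$ for all $i$ and $t$. Write $M_i=(1-\alpha)I+\alpha U_i$ and $G_i=I-M_i$. Nonexpansiveness of $U_i$ is equivalent to

$$\|G_i(x)-G_i(y)\|^2\le2\alpha\,(x-y)'(G_i(x)-G_i(y)).\tag{2}$$

Thus $G_i$ is $2\alpha$-Lipschitz, and

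$$\|x\|^2-\|M_i(x)\|^2\ge2(1-\alpha)\,x'G_i(x)\ge\frac{1-\alpha}{\alpha}\|G_i(x)\|^2.\tag{3}$$

Let $x(t)\in\mathbb R^{mn}$ be the vector obtained by stacking the $x_i(t)$. For $y\in\mathbb R^n$, let $\bar y$ consist of $m$ copies of $y$. The flocking matrix $F(t)$ has entries $f_{ij}(t)=1/m_i(t)$ for $j\in\mathcal N_i(t)$, and zeros elsewhere. For a stacked vector $w$ we abbreviate $(F(t)\otimes I)w$ to $F(t)w$. An $n\times n$ matrix acts on $w$ subvector by subvector, and therefore commutes with $F(t)$. If $M$ applies $M_i$ to the $i$th subvector, then (1) becomes $x(t+1)=M(F(t)x(t))$.

The bound for nonlinear maps rests on a geometric fact: a sequence of points which keeps approaching each of its earlier members cannot be much longer than the dimension.

**Theorem 5.** *There is an absolute constant $K_0$ with the following property. If $N\ge2$ distinct points $X_1,\dots,X_N\in\mathbb R^\nu$ satisfy*

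$$\|X_j-X_k\|\le\|X_l-X_k\|+\frac1{2N}\|X_j-X_l\|,\qquad k<l<j,\tag{4}$$

*then $N\le K_0\nu$.*

Its proof is deferred to the end of the section. We first establish three lemmas. The weighted norms in the first are a standard tool; compare Lemmas 2 and 3 of Nedić and Liu (2014).

**Lemma 6.** *There are probability vectors $\mu(t)$, $t\ge0$, with $\mu(t)'=\mu(t+1)'F(t)$. Any such vectors satisfy $\mu_i(t)\ge m^{1-m}$, and the norms $\|w\|_t=(\sum_i\mu_i(t)\|w_i\|^2)^{1/2}$ satisfy*

$$\|F(t)w\|_{t+1}^2\le\|w\|_t^2-c\max_{i,j}\|w_i-w_j\|^2.\tag{5}$$

**Proof of Lemma 6.** For existence, take the limits of $\frac1m\mathbf 1'F(\tau)\cdots F(t)$ along a diagonal subsequence $\tau\to\infty$. Any product of $m-1$ of the flocking matrices is positive (Cao et al., 2008, Proposition 4), so its entries are at least $m^{1-m}$. This gives the bound on $\mu_i(t)$. Next,

$$\|w\|_t^2-\|F(t)w\|_{t+1}^2=\frac12\sum_i\mu_i(t+1)\sum_{j,k}f_{ij}(t)f_{ik}(t)\|w_j-w_k\|^2.$$

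Because $f_{ii}(t)\ge1/m$, the right side is at least $m^{-m-1}\|w_i-w_j\|^2$ for every arc $(j,i)$. Any two vertices are joined by a path of at most $m-1$ arcs, and (5) follows. ∎

Fix such a sequence $\mu(t)$ and define

$$\xi(t)=\sum_i\mu_i(t)x_i(t),\qquad \sigma(t)=\|x(t)-\bar\xi(t)\|_t,$$

$$g(y)=\max_i\|G_i(y)\|,\qquad E(t)=\sigma(t)+g(\xi(t)).$$

Then $c\,d(t)\le\sigma(t)\le d(t)$, and for every $y$,

$$\|x(t)-\bar y\|_t^2=\|\xi(t)-y\|^2+\sigma(t)^2.\tag{6}$$

The points $x_i(t)$, $z_i(t)$ and $\xi(t)$ are within $d(t)$ of one another. Consequently the three quantities

$$e(t),\qquad E(t),\qquad d(t)+\max_i\|G_i(z_i(t))\|$$

agree up to factors depending only on $m$. We use this without further comment.

**Lemma 7.** *For every $t\ge0$ and $y\in\mathbb R^n$,*

$$cE(t)^2\le\|x(t)\|_t^2-\|x(t+1)\|_{t+1}^2,\qquad\text{and so}\quad\sum_{t\ge0}E(t)^2\le C,\tag{7}$$

$$\|x(t+1)-\bar y\|_{t+1}\le\|x(t)-\bar y\|_t+g(y),\tag{8}$$

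$$\sigma(t+1)\le(1-c)\sigma(t)+\max_i\|G_i(z_i(t))\|,\tag{9}$$

$$\max_i\|x_i(t+1)-x_i(t)\|\le CE(t),\qquad E(t+1)\le CE(t).\tag{10}$$

**Proof of Lemma 7.** Inequality (7) follows from (3) and (5). Inequality (8) follows from (5) and the bound $\|M_i(z)-y\|\le\|z-y\|+g(y)$.

By (6), $\sigma(t+1)\le\|x(t+1)-\bar\xi(t)\|_{t+1}$. This is at most

$$\|F(t)(x(t)-\bar\xi(t))\|_{t+1}+\max_i\|G_i(z_i(t))\|,$$

so (9) follows from (5) and $\sigma(t)\le d(t)$.

Finally, $\|x_i(t+1)-x_i(t)\|\le d(t)+\|G_i(z_i(t))\|$. Moving each state by at most $\delta$ changes the error by at most $4\delta$. This proves (10). ∎

**Lemma 8.** *Let $\lambda\in[0,1]$, $\beta\in(0,1]$ and $D\ge0$. If $0\le a(t)\le1$ and $a(t+1)\le(1-\lambda)a(t)+D(t+1)^{-\beta}$ for all $t\ge0$, then*
$$\lambda a(t)\le2(1+D)(t+1)^{-\beta}.$$

**Proof of Lemma 8.** Iterating from $t_0=\lfloor t/2\rfloor$ gives $\lambda a(t)\le\lambda(1-\lambda)^{t-t_0}+D(t_0+1)^{-\beta}$. Now $\lambda(1-\lambda)^j\le1/(j+1)$, and both $t-t_0+1$ and $t_0+1$ are at least $(t+1)/2$. ∎

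**Proof of Assertion 1 of Theorem 2.** Put $X(t)=(\xi(t),\sigma(t))\in\mathbb R^{n+1}$. Note that $E(t)$ is a function of $X(t)$ alone. By (6), $\|X(t)\|=\|x(t)\|_t\le1$. By (7) and (10), there is a constant $C_0\ge1$, depending only on $m$ and $\alpha$, such that $E(t)\le C_0$, $E(t+1)\le C_0E(t)$, $\sum_tE(t)^2\le C_0$, and

$$\sum_{t=a}^{b-1}E(t)^2\le C_0\|X(b)-X(a)\|,\qquad a<b.\tag{11}$$

For any time $\tau$, iterate (8) with $y=\xi(\tau)$. Since $\|x(t)-\bar y\|_t=\|X(t)-(y,0)\|$ and $\|X(\tau)-(y,0)\|=\sigma(\tau)$, we obtain

$$\|X(b)-X(\tau)\|\le\|X(a)-X(\tau)\|+2(b-a)E(\tau),\qquad a<b.\tag{12}$$

Fix $T\ge1$ with $E(T)>0$. Let $N$ be the least integer exceeding $K_0(n+1)$, and set

$$\kappa=\frac1{4NC_0^3},\qquad\delta_{N+1}=E(T),\qquad\delta_k=\kappa\delta_{k+1}^2,\quad 1\le k\le N.$$

Because $E(T)\le C_0$, these numbers satisfy $C_0\delta_k<\delta_{k+1}$.

We claim that $E(t)>\delta_1$ for all $t\le T$. Suppose not. For $1\le k\le N$, let $t_k$ be the last time in $[0,T]$ at which $E\le\delta_k$, and put $X_k=X(t_k)$. Then $t_k<T$ and $E(t_k+1)<\delta_{k+1}$, so $t_1<\dots<t_N$. The $X_k$ are distinct, since $E(t_l)>\delta_k\ge E(t_k)$ for $l>k$.

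Let $k<l<j$. We have $E(t)>\delta_l$ for $t_l<t\le T$, and hence also $E(t_l)>\delta_l/C_0$. Thus (11) gives

$$t_j-t_l\le C_0^3\,\delta_l^{-2}\|X_j-X_l\|.$$

Substitute this and $E(t_k)\le\delta_k\le\kappa\delta_l^2$ into (12), with $(\tau,a,b)=(t_k,t_l,t_j)$. The result is (4). This contradicts Theorem 5, and the claim is proved.

It follows that $T\delta_1^2\le C_0$. Since $\kappa\delta_1=(\kappa E(T))^{2^N}$, we get $(\kappa E(T))^{2^{N+1}}\le1/T$. Therefore

$$E(T)\le4C_0^3\min\{1,\,NT^{-1/2^{N+1}}\}\le8C_0^3\,T^{-1/(N2^{N+1})},$$

where we have used $\min\{1,s\}\le s^{1/N}$ and $N^{1/N}\le2$. Finally $N2^{N+1}\le2^{3N}\le2^{Kn}$ with $K=3(2K_0+1)$. ∎

**Proof of Assertion 2 of Theorem 2.** As $y^*=0$, the $G_i$ are now matrices. Let $S=\frac12\sum_i(G_i+G_i')$. Both $U_i$ and $U_i'$ are nonexpansive, so (2) gives

$$\|G_iv\|^2\le2v'Sv,\qquad\|G_i'v\|^2\le2v'Sv,\qquad v\in\mathbb R^n.\tag{13}$$

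Let $0\le s_1\le\dots\le s_n\le2m$ be the eigenvalues of $S$, with orthonormal eigenvectors $v_1,\dots,v_n$. Let $P_k$ be the orthogonal projection onto the span of $v_k,\dots,v_n$, and let $Q_k=I-P_k$. Define

$$a_k(t)=\|P_kx(t)\|_t\le1,\qquad b_k(t)=\|S^{1/2}Q_kx(t)\|_t\le\sqrt{2m}.$$

Consider a stacked vector with $w=P_kw$. Put $\zeta=F(t)w$ and $\Delta=\max_{i,j}\|w_i-w_j\|$. By (3) and (5),

$$\|w\|_t^2-\|M\zeta\|_{t+1}^2\ge c\Big(\Delta^2+\sum_i\zeta_i'G_i\zeta_i\Big).$$

The function $v\mapsto(v'G_iv)^{1/2}$ is a seminorm bounded by $\sqrt2\|v\|$. Hence $w_j'G_iw_j\le2\zeta_i'G_i\zeta_i+4\Delta^2$ for all $i,j$. Summing over $i$ and using $w_j'Sw_j\ge s_k\|w_j\|^2$, we find that

$$\|MF(t)w\|_{t+1}\le(1-cs_k)\|w\|_t,$$

where we may assume $c\le1/(2m)$. Now split $x(t)=P_kx(t)+Q_kx(t)$. The preceding bound, the identity $P_kM_iQ_k=-P_kG_iQ_k$, and (13) yield

$$a_k(t+1)\le(1-cs_k)a_k(t)+\sqrt2\,b_k(t).\tag{14}$$

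Let $\beta_k=2^{1-k}$. We show that, for some $D$ depending only on $m$ and $\alpha$,

$$b_k(t)\le D(t+1)^{-\beta_k},\qquad s_ka_k(t)\le C(1+D)(t+1)^{-\beta_k},\qquad1\le k\le n.\tag{15}$$

For each $k$, the first bound implies the second by (14) and Lemma 8. The first holds for $k=1$ because $b_1=0$. If it holds for some $k<n$, then

$$b_{k+1}(t)^2\le b_k(t)^2+s_ka_k(t)^2\le\sqrt{2m}\,b_k(t)+s_ka_k(t)\le C_1(1+D)(t+1)^{-\beta_k},$$

where $C_1$ depends only on $m$ and $\alpha$. Choosing $D$ with $D^2\ge C_1(1+D)$ closes the induction.

Set $s_0=0$. By (13), $\|Q_nG_i\|=\|G_i'Q_n\|\le\sqrt{2s_{n-1}}$. Also $0\le v_n'G_iv_n\le s_n$. Thus $\|G_iv_n\|\le s_n+\sqrt{2s_{n-1}}$. Splitting $z_i=Q_nz_i+P_nz_i$ gives

$$\max_i\|G_iz_i(t)\|\le C\big(b_n(t)+s_na_n(t)+\sqrt{s_{n-1}}\,a_n(t)\big).$$

The last term vanishes if $n=1$. Otherwise it is at most $(s_{n-1}a_{n-1}(t))^{1/2}$, because $a_n\le a_{n-1}\le1$. By (15), the right side is therefore at most $C(t+1)^{-\beta_n}$. Lemma 8 and (9) give the same bound for $\sigma(t)$, and hence for $e(t)$. ∎

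For the lower bound, we give the agents rotations which cancel to first order on the complete graph. A star gives extra weight to its center and so releases that agent's rotation. Alternating between two stars carries the state from slowly rotating coordinates to rapidly rotating ones.

**Proof of Assertion 3 of Theorem 2.** Let $B\ge1$ be a constant, to be chosen depending only on $m$ and $\alpha$. Assume first that $n=2$ or $T\ge B^216^n$. Put $\gamma=2\alpha(m-2)/(3m-2)$ and

$$L_k=\big\lceil B\,4^{n-k}\,T^{1/2^k}\big\rceil,\qquad\omega_k=\frac{\pi}{2\gamma L_k},\qquad1\le k\le n-1.$$

The $\omega_k$ increase with $k$. The sum $\sum_{k=1}^{n-2}L_k$ is empty if $n=2$, and is at most $\frac23B4^n\sqrt T\le\frac23T$ otherwise. Thus $L_0=T-1-\sum_{k=1}^{n-2}L_k$ is nonnegative.

*The maps.* Let $u_1,\dots,u_n$ be the standard basis, and let $J_k=u_{k+1}u_k'-u_ku_{k+1}'$ for $1\le k\le n-1$. Define

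$$A_1=\sum_{k\text{ odd}}\omega_kJ_k,\qquad A_2=\sum_{k\text{ even}}\omega_kJ_k,\qquad A_3=-A_1-A_2,$$

and $A_i=0$ for $i>3$. These matrices are skew-symmetric, so $U_i=(I+A_i)(I-A_i)^{-1}$ is orthogonal. Take $M_i=(1-\alpha)I+\alpha U_i$ and $x_i(0)=u_1$. Then

$$G_i=-2\alpha(I-A_i)^{-1}A_i=-A_i(2\alpha I-G_i).$$

In particular $e(0)\le2\omega_1\le CT^{-1/2}$. Since $\xi(t)=\sum_i\mu_i(t+1)z_i(t)$, we also have

$$\xi(t+1)=\xi(t)+\sum_i\mu_i(t+1)A_i\big(2\alpha z_i(t)-G_iz_i(t)\big).\tag{16}$$

*The graphs.* Divide the steps $t=0,\dots,T-2$ into consecutive stages $k=0,\dots,n-2$ of lengths $L_k$. In stage $0$ use the complete graph. In stage $k\ge1$ use the undirected star centered at agent $1$ if $k$ is odd, and at agent $2$ if $k$ is even. From time $T-1$ on, use the complete graph.

Let $p$ be the stationary probability vector of the flocking matrix of a stage, and put $H=2\alpha\sum_ip_iA_i$. For the complete graph $p$ is uniform, so $H=0$. For the star centered at $a$, we have $p_a=m/(3m-2)$ and $p_i=2/(3m-2)$ for $i\ne a$, so $H=\gamma A_a$.

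Each of these flocking matrices has a column whose entries are all at least $1/m$. It therefore contracts the 1-norm of zero-sum row vectors by the factor $1-1/m$. Within a stage, $(\mu(t)-p)'=(\mu(t+1)-p)'F(t)$. Hence

$$\sum_{t\text{ in the stage}}\|\mu(t+1)-p\|_1\le2m.\tag{17}$$

*The motion of the mean.* Define unit vectors $y(t)$, $0\le t\le T-1$, as follows. Put $y(t)=u_1$ for $t\le L_0$. After $s$ steps of stage $k\ge1$, put

$$y=\cos\Big(\frac{\pi s}{2L_k}\Big)u_k+\sin\Big(\frac{\pi s}{2L_k}\Big)u_{k+1}.$$

Thus $y(0)'\xi(0)=1$ and $y(T-1)=u_{n-1}$.

If step $t$ belongs to stage $k$, then $\|A_iy(t+1)\|\le2\omega_{k+1}$ for every $i$. Moreover $2\alpha z_i(t)-G_iz_i(t)$ is within $CE(t)$ of $2\alpha\xi(t)$. By (16),

$$\big|y(t+1)'\xi(t+1)-y(t+1)'(I+H)\xi(t)\big|\le C\omega_{k+1}\big(E(t)+\|\mu(t+1)-p\|_1\big).$$

In stage $0$, $(I+H)'y(t+1)=y(t)$. In stage $k\ge1$, $H$ acts on the span of $u_k,u_{k+1}$ as $\theta J_k$, where $\theta=\pi/(2L_k)$. Then $y(t)=\exp(-\theta J_k)y(t+1)$, so

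$$\|(I+H)'y(t+1)-y(t)\|\le\theta^2/2.$$

Sum these estimates over stage $k$, using (7), the Cauchy–Schwarz inequality and (17). The change in $y'\xi$ over the stage has absolute value at most

$$C\omega_{k+1}\sqrt{L_k}+2/L_k,$$

with the second term omitted for $k=0$. Since $L_k\le2B4^{n-k}T^{1/2^k}$ for all $k\ge0$, this is at most $CB^{-1/2}2^{k-n}$. The total change is thus at most $CB^{-1/2}$, with $C$ independent of $B$. Fix $B$ so large that

$$u_{n-1}'\xi(T-1)\ge\tfrac12\qquad\text{and}\qquad\omega:=\omega_{n-1}\le\tfrac18.$$

*The last step.* The graph at time $T-1$ is complete. So $\mu(T-1)$ is uniform, and $x_i(T)=M_i\xi$ with $\xi=\xi(T-1)$. Write $\{1,2\}=\{a,b\}$, where $A_a$ is the sum containing $J_{n-1}$. Then $u_n'G_b=0$. The plane spanned by $u_{n-1},u_n$ and its orthogonal complement are invariant under $G_a$, and on this plane

$$G_a=\frac{2\alpha\omega}{1+\omega^2}(\omega I-J_{n-1}).$$

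It follows that

$$d(T)\ge|u_n'G_a\xi|\ge\frac{2\alpha\omega}{1+\omega^2}\Big(\frac12-\omega\Big)\ge\frac{\alpha\omega}2.$$

On the same plane, $G_a$ multiplies lengths by $\lambda=2\alpha\omega/\sqrt{1+\omega^2}\in[\alpha\omega,\frac14]$. Thus

$$r(T)\ge\|G_aM_a\xi\|\ge\tfrac12\lambda(1-\lambda)\ge\tfrac38\alpha\omega.$$

Since $\omega\ge cT^{-1/2^{n-1}}$, these are the required bounds. For later use, note that $\|G_i\|\le4\omega\le\frac12$, so the average of the $x_i(T)$ is nonzero.

It remains to treat $n>2$ and $T<B^216^n$. Let $n_0$ be the largest integer in $[2,n)$ for which $n_0=2$ or $T\ge B^216^{n_0}$. Then $T<B^216^{n_0+1}$, and hence $T^{-1/2^{n_0-1}}\ge1/(64B)$. Use the run constructed above in $\mathbb R^{n_0}$, extending each map by the identity on the other coordinates. It satisfies $\min\{d(T),r(T)\}\ge c\ge cT^{-1/2^{n-1}}$. ∎

**Proof of Theorem 3.** We place copies of the preceding construction in nested spherical shells. For $0<\delta<R$ define

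$$\psi(s)=\max\{0,\min\{s-\delta,\,2R-s\}\},\qquad\Theta_{\delta,R}(x)=\psi(\|x\|)\frac{x}{\|x\|},\qquad\Theta_{\delta,R}(0)=0.$$

This map is nonexpansive, since $\psi$ is 1-Lipschitz and $0\le\psi(s)\le s$. It vanishes outside the shell $\delta<\|x\|<2R$, and it is within $\delta$ of the identity on the ball $\|x\|\le R$. We will take $M_i=\frac12(I+U_i)$ with

$$U_i=\sum_{j\ge1}U_{ij}\,\Theta_{\delta_j,R_j},\tag{18}$$

where the $U_{ij}$ are orthogonal matrices and $2R_{j+1}\le\delta_j$. The shells are disjoint. By subdividing a line segment where it crosses their boundaries, one sees that each partial sum of (18) is nonexpansive. Hence so is $U_i$, and $U_i(0)=0$.

The terms and graphs are chosen in rounds. At the start of round $j$, the first $j-1$ terms and the graphs before a time $\tau_j$ have been fixed, and the following conditions hold.

- At time $\tau_j$ all agents have the same state $y_j$, with $R_j=\|y_j\|>0$.
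- If $j>1$, then $2R_j\le\delta_{j-1}$.
- Every nonzero $x_i(t)$ or $z_i(t)$ with $t<\tau_j$ has norm at least $2R_j$.

By the last condition, later terms alter neither the trajectory up to $\tau_j$ nor the values of $d$ and $r$ before $\tau_j$. Begin with $\tau_1=0$ and $y_1=u_1$.

Let $c$ be the constant in Assertion 3 of Theorem 2, and choose $T\ge1$ with $\epsilon(\tau_j+T)<cR_j$. Rotate and scale the run constructed for that assertion so that it starts from $y_j$ at time $\tau_j$. Use its graphs, and let $U_{ij}$ be its orthogonal matrices. At time $t=\tau_j+T$ this linear run has nonzero average state and satisfies

$$\min\{d(t),r(t)\}>\epsilon(t)\,t^{-1/2^{n-1}}.$$

On the invariant ball of radius $R_j$, the $j$th partial sum of (18) is within $\delta_j$ of $U_{ij}$. Choose $\delta_j<R_j$ so small that both properties persist for the run using this partial sum.

Continue that run with complete graphs. All $z_i(t)$ then equal a single vector $z(t)$, which is initially nonzero. For the partial sum, $\|U_i(z)\|=\max\{0,\|z\|-\delta_j\}$ on the ball, so

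$$0<\|z(t+1)\|\le\max\{\|z(t)\|/2,\ \|z(t)\|-\delta_j/2\}.$$

Thus $z(t)$ eventually enters the ball of radius $\delta_j$. Thereafter the agents share one nonzero state, which is halved at each step. Any sufficiently late time can therefore serve as $\tau_{j+1}$. ∎

**Proof of Theorem 4.** Suppose the graph is constant, and take $\mu(t)$ to be the stationary vector of its flocking matrix $F$. The map $x\mapsto M(Fx)$ is nonexpansive in the resulting fixed norm $\|\cdot\|_0$. Hence $\|x(t+1)-x(t)\|_0$ is nonincreasing. By (7) and (10) its squares have sum at most $C$, so it is at most $C(t+1)^{-1/2}$. Assertion 1 follows because (7) gives $cE(t)^2\le2\|x(t+1)-x(t)\|_0$.

For Assertion 2 we compare the run with its own earlier states, a device used by Shamir and Zhang (2013). Write $G_i=\nabla\phi_i$ with $\phi_i$ convex and $\phi_i(0)=0$. Since $G_i$ is $2\alpha$-Lipschitz, Theorem 2.1.5 of Nesterov (2004) gives

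$$\phi_i(y)\ge\phi_i(z)+G_i(z)'(y-z)+\frac1{4\alpha}\|G_i(y)-G_i(z)\|^2.\tag{19}$$

In particular $\|G_i\|^2\le4\alpha\phi_i$ pointwise. Average this bound at $z$ with the inequality $\|G_i(z)\|^2\le\alpha^{-1}\|G_i(z)-G_i(y)\|^2+(1-\alpha)^{-1}\|G_i(y)\|^2$ to get

$$\|G_i(z)\|^2\le2\alpha\phi_i(z)+\frac1{2\alpha}\|G_i(z)-G_i(y)\|^2+\frac{2\alpha}{1-\alpha}\phi_i(y).$$

Expanding $\|z-G_i(z)-y\|^2$ and using (19) now yields

$$\|M_i(z)-y\|^2\le\|z-y\|^2-2(1-\alpha)\phi_i(z)+\frac2{1-\alpha}\phi_i(y).$$

Put $q(t)=\sigma(t)^2+\sum_i\phi_i(\xi(t))$, so that $E(t)^2\le Cq(t)$. Lipschitz continuity of $G_i$ and the bound $\|G_i\|^2\le4\phi_i$ imply $\phi_i(\xi(t))\le2\phi_i(z_i(t))+2d(t)^2$. Together with (5), these estimates give

$$\|x(t+1)-\bar y\|_{t+1}^2\le\|x(t)-\bar y\|_t^2-c\,q(t)+C\sum_i\phi_i(y).$$

Taking $y=0$ shows that $\sum_tq(t)\le C$. Taking $y=\xi(s)$ shows that

$$\sum_{t=s}^Tq(t)\le C_2(T-s+1)\,q(s),\qquad0\le s\le T,$$

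with $C_2\ge1$ depending only on $m$ and $\alpha$. Let $\Sigma_j=\sum_{t=T-j+1}^Tq(t)$. The last inequality says that $\Sigma_{j-1}\le(1-1/(C_2j))\Sigma_j$. Therefore

$$q(T)=\Sigma_1\le\Sigma_{T+1}\prod_{j=2}^{T+1}\Big(1-\frac1{C_2j}\Big)\le CT^{-1/C_2},$$

which proves Assertion 2. ∎

Only the geometric theorem remains. The plan is to show that the steps $X_{l+1}-X_l$ are nearly orthogonal on average, and then to apply the standard trace bound for the rank of their Gram matrix.

**Proof of Theorem 5.** In this proof $O(\cdot)$ hides only absolute constants. Put $\rho_l=\|X_{l+1}-X_l\|>0$ for $l<N$, and $D_{kl}=\|X_l-X_k\|^2$. Taking $l=k+1$ in (4) and using the triangle inequality gives $\|X_j-X_k\|\le2\rho_k$ for all $j\ge k$. Hence $\rho_l\le4\rho_k$ for $l\ge k$, and (4) implies

$$D_{kj}-D_{kl}\le\frac2N\rho_k\|X_j-X_l\|,\qquad k<l<j.\tag{20}$$

Let $w_l=X_l-X_N$, so that $\|w_l\|\le2\rho_l$ for $l<N$. Since $D_{kN}-D_{kl}=2w_k'w_l-\|w_l\|^2$, the case $j=N$ of (20) gives

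$$\frac{w_k'w_l}{\rho_k\rho_l}\le\frac{2\rho_l}{\rho_k}+\frac2N,\qquad k<l<N.\tag{21}$$

For $k\le l<N$ define $h_{kl}=(D_{kl}-D_{k,l+1})/\rho_l$. We claim that

$$\sum_{l=k}^{N-1}h_{kl}^2=O(\rho_k^2).\tag{22}$$

As $h_{kk}=-\rho_k$, we may fix $k\le N-2$ and consider only $l>k$. Let $h_{kl}^+$ and $h_{kl}^-$ be the positive and negative parts of $h_{kl}$. By (20),

$$\sum_{l>k}h_{kl}^-\le2\rho_k.\tag{23}$$

To estimate the positive parts, group the indices by step length. Let $l_1=k+1$. Given $l_s<N$, let $l_{s+1}$ be the first index $l$ with $l_s<l<N$ and $\rho_l<\rho_{l_s}/2$. If there is none, set $l_{s+1}=N$ and stop. This partitions $\{k+1,\dots,N-1\}$ into blocks $I_s=[l_s,l_{s+1})$, $1\le s\le q$. With $R_s=\rho_{l_s}$, we have $R_{s+1}<R_s/2$ for $s<q$, and

$$R_s/2\le\rho_l\le4R_s,\qquad l\in I_s.$$

Put $v_s=w_{l_s}/R_s$ for $s\le q$, and $v_{q+1}=0$. Then $\|v_s\|^2\le4$. By (21), $v_s'v_t\le2^{1-|s-t|}+2/N$ for $s\ne t$. So the Gram matrix of $v_1,\dots,v_q$ is bounded above, entry by entry, by a nonnegative symmetric matrix with row sums at most $10$.

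It follows that $\|\sum_s\lambda_sv_s\|^2\le10\sum_s\lambda_s^2$ when all $\lambda_s\ge0$. Separating positive and negative coefficients gives the same bound, with $20$ in place of $10$, for arbitrary $\lambda_s$. A matrix and its transpose have the same induced norm, so

$$\sum_s(w_k'v_s)^2\le20\|w_k\|^2\le80\rho_k^2.\tag{24}$$

Over one block the sum of $\rho_lh_{kl}$ telescopes:

$$\begin{aligned}\sum_{l\in I_s}\rho_lh_{kl}&=\|w_{l_s}\|^2-\|w_{l_{s+1}}\|^2-2w_k'(w_{l_s}-w_{l_{s+1}})\\&\le4R_s^2+2R_s\big(|w_k'v_s|+|w_k'v_{s+1}|\big).\end{aligned}$$

The bounds on $\rho_l$ within the block then give

$$\sum_{l\in I_s}h_{kl}^+\le8R_s+4|w_k'v_s|+4|w_k'v_{s+1}|+8\sum_{l\in I_s}h_{kl}^-.$$

Regarded as a sequence in $s$, each term on the right has 2-norm $O(\rho_k)$. For the first term this holds because $R_1\le4\rho_k$ and the $R_s$ decay geometrically. For the others it follows from (24) and (23). Thus

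$$\sum_{l>k}(h_{kl}^+)^2\le\sum_s\Big(\sum_{l\in I_s}h_{kl}^+\Big)^2=O(\rho_k^2).$$

With (23), this proves (22).

Finally, let $\Gamma$ be the Gram matrix of the $N-1$ unit vectors $(X_{l+1}-X_l)/\rho_l$. Expanding the squared distances shows that

$$\Gamma_{kl}=\frac{h_{k+1,l}-h_{kl}}{2\rho_k},\qquad k<l.$$

By (22) and $\rho_{k+1}\le4\rho_k$, we have $\sum_{l>k}\Gamma_{kl}^2=O(1)$ for every $k$. Hence $\operatorname{tr}\Gamma^2=O(N-1)$. Since $\Gamma$ has rank at most $\nu$, the Cauchy–Schwarz inequality applied to its eigenvalues gives

$$(N-1)^2=(\operatorname{tr}\Gamma)^2\le\nu\operatorname{tr}\Gamma^2=O\big(\nu(N-1)\big).$$

Therefore $N=O(\nu)$. ∎

## 4. Concluding Remarks

The runs in Assertion 3 of Theorem 2 begin in exact agreement with a small residual. Observing a small error is therefore only weak evidence that the error will remain small, even for three agents with linear maps and bidirectional communication.

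The optimal exponent has been found exactly for affine maps. For nonlinear maps it has been placed between $2^{-Kn}$ and $2^{1-n}$, and no attempt has been made to optimize $K$. We do not know whether nonlinear maps can have a strictly smaller exponent than affine ones. The best exponents in Theorem 4 also remain to be determined, as does the settling time for maps which are averaged in a $p$-norm with $p\ne2$.
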